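# A sharp lower bound for in-sample forecasting with a moving valuation date

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In-sample forecasts of outstanding claims can be computed by reversing time from the date of data collection, and they are recomputed whenever that date moves. We determine how small the largest error in such a sequence of forecasts can be. Claims follow a Poisson process with intensity $nf_1(x)f_2(y)$. The cohort component $f_1$ is positive and $\beta$-Hölder. The delay density $f_2$ has bounded support and is positive and Lipschitz at zero. Forecasts are issued throughout a fixed period that starts after an initial block of cohorts has run off. When the error at date $t$ is measured in units of $\{nf_1(t)/f_2(0)\}^{1/2}$, the minimax expected largest error is

$$\frac{\log n}{\sqrt2\,(\beta+1)}-\frac{3}{2\sqrt2}\log\log n+O(1).$$

The lower bound is local, allows $f_2$ to be known, and covers every forecast based on the claims reported so far. A forecast with a back-tested bandwidth attains it, given only $n$ and an upper bound on $\beta$. Without smoothing, the reversed-time product-limit forecast can be wrong by a number of claims of order $n$.

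*Some key words:* Adaptive estimation; Chain ladder; Log-correlated field; Minimax lower bound; Nowcasting; Time reversal.

## 1. INTRODUCTION

An insurer must forecast the number of claims that belong to past underwriting dates but have not yet been reported. Hiabu et al. (2016) study this problem under a multiplicative model for underwriting date and reporting delay. They reverse time from the date of data collection, estimate each component by a local linear survival density estimator, and select bandwidths by a criterion that stresses the youngest cohorts. Their theory concerns the densities at a single date. They leave open the theory of the integrals that make up the forecast.

In practice the origin of reversed time moves. Each new valuation date brings a new corner of the run-off triangle, in which almost nothing has been reported. We ask how far any improvement of the smoother, the weighting or the bandwidth selector can reduce the largest forecast error over a period of valuation dates. Under the conditions of §3, the answer on the standardised scale is

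$$m_n(\beta)=\frac{\log n}{\sqrt2\,(\beta+1)}-\frac{3}{2\sqrt2}\log\log n, \tag{1}$$

up to a bounded term. The smoothness assumed by Hiabu et al. (2016) corresponds to $\beta=2$.

Time reversal explains the form of (1). For one valuation date, the stochastic error is a martingale in the age of the cohorts, and each factor of $e$ in age contributes about one unit of standardised variance. Two dates at distance $d$ nearly share the contributions of ages above $d$, and nearly separate below that age. The errors therefore resemble a branching random walk. Smoothness of $f_1$ removes the ages below $n^{-1/(2\beta+2)}$, and (1) is the maximal displacement of the walk that remains.

This picture does not by itself give a lower bound. A forecaster learns about earlier errors as late reports arrive, and can use that knowledge to reduce the largest error. Our main result shows that, in the minimax sense, the gain is bounded. The same late reports do help in choosing the bandwidth: they allow (1) to be attained without knowing $\beta$, provided an upper bound for it is given.

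## 2. MOVING VALUATION DATES AND RELATED WORK

The asymptotic theory of in-sample forecasting in Mammen et al. (2015), Lee et al. (2015) and Hiabu et al. (2016) keeps the observation region fixed. Forecasts recomputed over many dates are evaluated empirically by Crevecoeur et al. (2019) and Verbelen et al. (2022) in insurance, and by Wolffram et al. (2023) in epidemiology. We know of no earlier minimax theory for their largest error.

The difficulty at a single date is familiar. Woodroofe (1985) showed that root-$n$ convergence under random truncation can fail when a certain integral diverges. Here that integral is $\int f_1(t-u)/F_2(u)\,du$, where $F_2$ is the delay distribution function, and it diverges logarithmically. Mou et al. (2023) and Shirota (2026) obtain minimax rates for a single functional in related problems with weak overlap. At critical overlap, Shirota (2026) finds a squared error of order $n^{-1}\log n$, using perturbations proportional to a regularised inverse observation probability. Our perturbations have a similar shape. However, a single date accounts for a standardised error of order only $(\log n)^{1/2}$.

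Exact minimax constants in the supremum norm go back to Korostelev (1993) and Donoho (1994). In those problems, one data set is used to estimate the whole function. Ours is different, as a small example shows. Suppose that two successive forecasts have errors $U+V$ and $V$, where $U$ and $V$ are independent centred normal variables, and that $U$ becomes known between the two dates. Adding $U$ to the second forecast increases its variance. Yet it lowers the largest error from $\max(|U+V|,|V|)$ to $|U+V|$. Thus the best forecast at each date need not be best for the largest error, and the usual appeal to Anderson's (1955) lemma is unavailable. We replace it by a reflection of the parameter, made separately at each date, combined with a second moment bound that does not involve the forecast.

The other tools are borrowed. The second term of (1) is the correction found by Bramson (1978) for branching Brownian motion. Our second moment calculation follows the barrier method of that paper and of Bramson & Zeitouni (2012). Our upper bound uses a tail inequality of Ding et al. (2017). That noise integrated over moving cones is logarithmically correlated is known from Barral & Mandelbrot (2002) and Bacry & Muzy (2003). The squared cosine prior appears in Bickel (1981), and the pairwise comparisons in §5 follow Lepski (1990).

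## 3. MODEL

We take the maximal reporting delay as the unit of time. Claim $i$ has underwriting date $X_i\in[0,3]$ and delay $Y_i\in[0,1]$. Since the number of observations grows with the date, we use a Poisson formulation, as in Norberg (1993). The pairs $(X_i,Y_i)$ form a Poisson process with intensity $nf_1(x)f_2(y)$, where $n$ is a known scale parameter and $f_2$ is a probability density. We do not require $f_1$ to integrate to one. Write $F_l(u)=\int_0^uf_l$, so that $F_2(u)=1$ for $u\ge1$.

At date $t$, the pairs with $X_i+Y_i\le t$ are observed. Given their number $N(t)$, they form an independent sample from a truncated multiplicative density. The number of outstanding claims is

$$R(t)=\#\{i:X_i\le t<X_i+Y_i\}.$$

A *forecast* is a process $\hat R(t)$, $2\le t\le3$, such that $\hat R(t)$ is a measurable function of the pairs observed at date $t$. Its loss, which we assume to be measurable, is

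$$\Lambda(\hat R)=\sup_{2\le t\le3}\frac{|\hat R(t)-R(t)|}{n^{1/2}\sigma(t)},\qquad \sigma^2(t)=\frac{f_1(t)}{f_2(0)}.$$

For $\beta>0$ and $B>1$, let $\mathcal F(\beta,B)$ be the class of pairs $(f_1,f_2)$ that satisfy the following conditions.

*Condition* 1. On $[0,3]$ we have $B^{-1}\le f_1\le B$ and $|f_1^{(k)}(x)-f_1^{(k)}(x')|\le B|x-x'|^{\beta-k}$, where $k=\lceil\beta\rceil-1$.

*Condition* 2. We have $f_2(0)\ge B^{-1}$ and $|f_2(y)-f_2(0)|\le By$ for $0\le y\le1$.

Positive, twice continuously differentiable components belong to $\mathcal F(2,B)$ for some $B$.

## 4. A FORECAST IN REVERSED TIME

The cohorts in $[0,1]$ have run off by date 2. We use them to estimate $F_2$ by

$$\hat F_2(u)=\frac{1+G(u)}{1+G(1)},\qquad G(u)=\#\{i:X_i\le1,\ Y_i\le u\}.$$

A reported claim from a cohort of age $u$ represents about $1/F_2(u)$ claims. We use this weight for ages above a bandwidth $h$, and extrapolate to the younger cohorts.

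Fix an upper bound $\bar\beta$ for the smoothness, and put $p=\lceil\bar\beta\rceil-1$. For $0\le\alpha\le1$, let $Q_\alpha$ vanish outside $[1,2]$ and equal, on that interval, the polynomial of degree at most $p$ determined by

$$\int_1^2Q_\alpha(v)v^j\,dv=\int_{-\alpha}^1v^j\,dv\qquad(j=0,\ldots,p).$$

The kernel $K_\alpha(v)=Q_\alpha(v)-I(-\alpha\le v<1)$ then has vanishing moments up to order $p$. The candidate bandwidths are

$$\mathcal H=\{2^{-k}:k\in\mathbb N\}\cap[\,n^{-1/2}\log n,\ n^{-1/(2\bar\beta+2)}\,].$$

For $h\in\mathcal H$ and $t\in[2,3]$, write $s=h\lfloor t/h\rfloor$ and $\alpha=(t-s)/h$, and define

$$\hat R_h(t)=G(1)+\sum_{i:\,X_i>1,\ X_i+Y_i\le s}\frac{I(s-X_i\ge h)+Q_\alpha\{(s-X_i)/h\}}{\hat F_2(s-X_i)}-N(t). \tag{2}$$

Let $V_h(t)$ be the sum in (2) with $F_2$ in place of $\hat F_2$, centred and divided by $n^{1/2}$. Put $b_h(t)=n^{1/2}\int f_1(s-u)K_\alpha(u/h)\,du$, and define a remainder $\rho_h(t)$ by

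$$n^{-1/2}\{\hat R_h(t)-R(t)\}=b_h(t)+V_h(t)+\rho_h(t). \tag{3}$$

**PROPOSITION 1.** *Let $0<\beta\le\bar\beta$. For large $n$, the following hold uniformly over $\mathcal F(\beta,B)$, over $h,h'\in\mathcal H$ and over $t,t'\in[2,3]$.*

(i) *$|b_h(t)|\le C_bn^{1/2}h^{\beta+1}$ for a constant $C_b$.*

(ii) $\operatorname{cov}\{V_h(t),V_{h'}(t')\}=-\sigma(t)\sigma(t')\log(h+h'+|t-t'|)+O(1)$.

(iii) *Every moment of $\rho=\sup_{h,t}|\rho_h(t)|$ is bounded.*

(iv) *Let $h_*$ be the largest $h\in\mathcal H$ with $C_bn^{1/2}h^{\beta+1}\le1/2$, and let $\zeta=\max_{h\ge h_*}\sup_t|V_h(t)|/\sigma(t)$. Then $E\{\zeta-m_n(\beta)\}_+=O(1)$.*

The proof is given in the Supplementary Material. The bandwidth $h_*$ is of order $n^{-1/(2\beta+2)}$, and depends on $\beta$ and $B$.

## 5. BANDWIDTH SELECTION BY BACK-TESTING

The bias $b_h(t)$ involves only cohorts within $3h$ of date $t$. It is hard to measure at that date, but becomes easy to measure shortly afterwards. Put $d_h=h(\log n)^2$ and

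$$T_h(t)=\frac{1}{n^{1/2}\hat F_2(d_h)}\sum_iK_\alpha\{(s-X_i)/h\}\,I(Y_i\le d_h).$$

This estimator of $b_h(t)$ is available at date $t+d_h$. We call $h$ *rejected at date $t$* if $|T_h(t')|>1$ for some $t'\in[2,t-d_h]$.

A second check protects the forecast while the back-test is pending. With $\eta=n^{-1/4}$, let

$$\hat\sigma^2(t)=\frac{\#\{i:t-2\eta<X_i\le t-\eta,\ Y_i\le\eta\}}{n\hat F_2(\eta)^2}.$$

Fix $\lambda>0$ with $2\bar\beta/(\bar\beta+1)<\lambda^2<2$. We call $h$ *admissible at date $t$* if no $h'\le h$ in $\mathcal H$ is rejected at that date and

$$|\hat R_h(t)-\hat R_{h'}(t)|\le\lambda n^{1/2}\hat\sigma(t)\log(1/h')\qquad(h'\in\mathcal H,\ h'<h). \tag{4}$$

Let $\hat h(t)$ be the largest admissible bandwidth, or $\min\mathcal H$ if there is none. The back-tested forecast is $\hat R_{\rm BT}(t)=\hat R_{\hat h(t)}(t)$. It uses only claims reported by date $t$.

## 6. ASYMPTOTICS FOR THE LARGEST ERROR

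We first state the lower bound.

**THEOREM 1.** *Let $\beta>0$, $1<B_0<B$ and $(f_0,f_2)\in\mathcal F(\beta,B_0)$. There are a constant $C=C(\beta,B_0,B)$ and, for each large $n$, a prior distribution on*

$$\{f_1:(f_1,f_2)\in\mathcal F(\beta,B),\ \|f_1-f_0\|_\infty\le Cn^{-\beta/(2\beta+2)}\}$$

*such that every forecast, even one that depends on $f_0$ and $f_2$, satisfies*

$$E\{m_n(\beta)-\Lambda(\hat R)\}_+\le C.$$

*The expectation is taken over the prior and the claims.*

The back-tested forecast meets this bound for every $\beta\le\bar\beta$.

**THEOREM 2.** *For each $\beta\in(0,\bar\beta]$ and $B>1$, there is a constant $C$ such that, for all large $n$,*

$$\sup_{\mathcal F(\beta,B)}E\{\Lambda(\hat R_{\rm BT})-m_n(\beta)\}_+\le C.$$

Both theorems are proved in the Supplementary Material. Taking $f_0=1$ and $f_2=1$ in Theorem 1 gives the minimax risk.

**COROLLARY 1.** *For every $\beta>0$ and $B>1$,*

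$$\inf_{\hat R}\sup_{\mathcal F(\beta,B)}E\Lambda(\hat R)=\frac{\log n}{\sqrt2\,(\beta+1)}-\frac{3}{2\sqrt2}\log\log n+O(1).$$

For $\beta=2$, the leading term is $(\log n)/(3\sqrt2)$. The bound applies in particular to forecasts built from the local linear estimators of Hiabu et al. (2016), whatever the kernel, weighting and bandwidth selector. Knowledge of the delay distribution, or of the exact smoothness below $\bar\beta$, changes only the bounded term.

The theorems also determine the width of simultaneous prediction bands. Suppose that $\hat R(t)\pm wn^{1/2}\sigma(t)$ contains $R(t)$ throughout $[2,3]$ with probability at least $\gamma\in(0,1)$, uniformly over $\mathcal F(\beta,B)$. By Markov's inequality, $w\ge m_n(\beta)-C/\gamma$. Conversely, $w=m_n(\beta)+C/(1-\gamma)$ suffices for the band centred at $\hat R_{\rm BT}$.

## 7. ILLUSTRATION

A moving valuation date gives a strong reason to smooth. Consider the product-limit estimator in reversed time, computed from the claims reported by date $t$:

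$$\tilde F_{2,t}(y)=\prod_{j:\,Y_j>y}\Big\{1-\frac1{Z_t(Y_j)}\Big\},\qquad Z_t(y)=\#\{i:Y_i\le y\le t-X_i\}.$$

The unsmoothed forecast is $\tilde R(t)=\sum_i\{1/\tilde F_{2,t}(t-X_i)-1\}$. The sum is over reported claims, and infinite values are allowed.

**PROPOSITION 2.** *If $f_1=1$ and $f_2=1$, then*

$$\liminf_{n\to\infty}\operatorname{pr}\Big\{\sup_{2\le t\le3}|\tilde R(t)-R(t)|\ge n/2\Big\}\ge1/3.$$

*Proof.* The claim with the smallest delay of all has a uniform underwriting date on $[0,3]$, and its delay tends to zero in probability. Its reporting date $t$ therefore lies in $[2,3]$ with probability tending to $1/3$.

Order the delays observed at that date. Since $1\le Z_t(Y_{(j)})\le j$,

$$\tilde F_{2,t}(Y_{(1)})\le\prod_{j=2}^{N(t)}(1-1/j)=1/N(t).$$

The cohort of the claim just reported has age $Y_{(1)}$, and all terms of $\tilde R(t)$ are nonnegative. Hence $\tilde R(t)\ge N(t)-1$. Finally, $N(t)/n\to t-1/2$ and $R(t)/n\to1/2$ in probability, uniformly on $[2,3]$. ∎

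One unusually quick report thus causes an error of order $n$, whereas the optimal order is $n^{1/2}\log n$.

## 8. CONCLUDING REMARKS

We have not identified the bounded term in Corollary 1, and it may matter at practical sample sizes. Nor have we determined the loss of the local linear plug-in forecast itself; we have only bounded it from below.

Two restrictions are substantive. If $f_2(0)=0$, the covariance calculation behind Proposition 1 changes, and we expect different rates. If monitoring begins before any cohorts have run off, long delays are also poorly observed, and the upper bound would require an analysis of the second corner of the triangle.

## SUPPLEMENTARY MATERIAL

### S1. *Conventions and Gaussian approximation*

Throughout, $n$ is large. The positive constants $c$ and $C$ may depend on $\beta,\bar\beta,B_0,B,\lambda$ and the order of a moment, but not on $n$ or on the member of the class. An event is *overwhelmingly likely* if its complement has probability $O(n^{-A})$ for every $A$, with the same uniformity. We write

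$$m_n=m_n(\beta),\qquad \beta_1=\min(\beta,1),\qquad m(x)=\sqrt2\,x-\frac3{2\sqrt2}\log x.$$

Conditions 1 and 2 imply $f_2\le C$ and, for $0<u\le3$,

$$|f_1(x)-f_1(x')|\le C|x-x'|^{\beta_1},\qquad F_2(u)\ge cu,\qquad|F_2(u)-f_2(0)u|\le Cu^2. \tag{S1}$$

Put $M(\phi)=n^{-1/2}\{\sum_i\phi(X_i,Y_i)-n\int\phi f_1f_2\}$. Bernstein's inequality gives

$$\operatorname{pr}\{|M(\phi)|>z\}\le2\exp\Big\{-\frac{z^2}{2\int\phi^2f_1f_2+zn^{-1/2}\|\phi\|_\infty}\Big\}. \tag{S2}$$

**LEMMA 1.** *Fix $0<\delta<1/2$, and let $h=n^{-1/2+\delta}$. Consider at most $n^2$ functions $\phi(x,y)=w(t-x)I(x+y\le t)$, where $t\le3$, $w$ vanishes outside $[h,t]$, and the total variation of $w$ on $[u,\infty)$ is at most $C/u$ for all $u>0$. The claims can be coupled with a standard Gaussian white noise $W$ so that, for every $q\ge1$,*

$$\Big\|\max_\phi\big|M(\phi)-W\{\phi(f_1f_2)^{1/2}\}\big|\Big\|_{L^q}=O(n^{-\delta/5}).$$

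*Proof.* We have $\|\phi\|_\infty\le C/h$ and $\int\phi^2\le C\log n$. Partition $[0,3]\times[0,1]$ into squares of side $\ell\asymp n^{-1/2+\delta/2}$, and let $\bar\phi$ be the average of $\phi$ on each square.

Consider a column of squares at age $t-x\asymp u\ge h/2$, and let $v\le C/u$ be the variation of $w$ across it. At most $Cu/\ell$ of its squares meet the support of $\phi$. The oscillation of $\phi$ on each is at most $v$, except on at most three squares meeting the diagonal, where it is at most $C/u$. The variations $v$ sum to $O(1/h)$, so

$$\int(\phi-\bar\phi)^2\le C\ell^2\sum_{\rm columns}(v/\ell+u^{-2})\le C\ell/h\le Cn^{-\delta/2}.$$

By (S2) and the Gaussian moment formula, replacing $\phi$ by $\bar\phi$ changes each of the two integrals by $O(n^{-\delta/4})$ in $L^q$.

The count in a square is Poisson with mean $\nu\le Cn\ell^2$. After centring, it is a sum of $\lceil\nu\rceil$ independent variables with bounded fourth moments. Skorokhod embedding represents it as a Brownian motion at a stopping time $\tau$, with $E\tau=\nu$ and $\operatorname{var}\tau\le C(1+\nu)$. Its difference $\Delta$ from that Brownian motion at time $\nu$ is centred and satisfies

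$$E\Delta^2=E|\tau-\nu|\le C(n\ell^2)^{1/2},\qquad E|\Delta|^q\le C(n\ell^2)^{q/2}.$$

Make these couplings independently, and complete both processes within the squares according to their conditional laws. For $q\ge4$, Rosenthal's inequality bounds the $q$th absolute moment of $n^{-1/2}\sum\bar\phi\Delta$ by

$$C\{(n\ell^2)^{-1/2}\log n\}^{q/2}+C(\ell/h)^{q-2}\log n.$$

Each coupling error is therefore $O\{n^{-\delta/4}(\log n)^{1/2}\}$ in $L^q$. Taking the maximum costs a factor of at most $n^{2/q}$. This proves the result for large $q$, and hence for all $q$. ∎

### S2. *Proof of Proposition* 1

Part (i) follows from Taylor's formula and the vanishing moments of $K_\alpha$.

The functions $Q_\alpha$ form a bounded subset of a finite-dimensional space. They lie in the convex hull of finitely many fixed polynomials on $[1,2]$, which we call vertices. Define

$$\phi_{h,s,Q}(x,y)=I(x>1,\ x+y\le s)\,\frac{I(s-x\ge h)+Q\{(s-x)/h\}}{F_2(s-x)}.$$

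Then $V_h(t)=M(\phi_{h,s,Q_\alpha})$ is a convex combination of the variables $M(\phi_{h,s,Q})$ at the vertices.

Let $d=s'-s\ge0$, and let $Q,Q'$ belong to the convex hull. The covariance of $M(\phi_{h,s,Q})$ and $M(\phi_{h',s',Q'})$ is

$$\int_0^{s-1}\{I(u\ge h)+Q(u/h)\}\,[I(u+d\ge h')+Q'\{(u+d)/h'\}]\,\frac{f_1(s-u)}{F_2(u+d)}\,du.$$

The terms containing $Q$ or $Q'$ are bounded. By (S1), the last ratio equals $\sigma(s)\sigma(s')[1+O\{(u+d)^{\beta_1}\}]/(u+d)$. The covariance is therefore

$$-\sigma(s)\sigma(s')\log(h+h'+|s-s'|)+O(1). \tag{S3}$$

Since $\sigma(s)/\sigma(t)=1+O(n^{-c})$, this gives (ii).

For (iii), observe that $\rho_h(t)$ is the sum of $-M\{I(1<x\le t)\}$ and the error caused by estimating $F_2$. Doob's inequality controls the first term. For dyadic $u\in[\min\mathcal H,2]$, put

$$\Delta_u=\sup_{u/2\le v\le u}\Big|\frac1{\hat F_2(v)}-\frac1{F_2(v)}\Big|,\qquad N_u=\max_s\#\{i:s-u\le X_i\le s,\ Y_i\le u\},$$

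where $s$ ranges over the finest grid. The second term is at most $Cn^{-1/2}\sum_u\Delta_uN_u$ in absolute value. As $nu^2\ge(\log n)^2$, (S2) gives $\|N_u\|_{L^q}\le Cnu^2$. Also,

$$\frac1{\hat F_2(v)}-\frac1{F_2(v)}=\frac{F_2(v)\{1+G(1)\}-1-G(v)}{F_2(v)\{1+G(v)\}}.$$

By Doob's inequality, the absolute numerator has a supremum over $v\le u$ of order $(nu)^{1/2}$ in every $L^q$. The Poisson lower tail gives $\|\{1+G(u/2)\}^{-1}\|_{L^q}\le C/(nu)$. Hence $\|\Delta_u\|_{L^q}\le Cn^{-1/2}u^{-3/2}$. By Hölder's inequality, the second term is bounded in $L^q$ by $C\sum_uu^{1/2}\le C$.

For (iv), we use Proposition 1.1 of Ding et al. (2017) in dimension one. It concerns a centred Gaussian field $(\varphi_i)_{0\le i<N}$ that satisfies

$$\operatorname{var}\varphi_i\le\log N+a_0,\qquad E(\varphi_i-\varphi_j)^2\le2\log_+|i-j|-|\operatorname{var}\varphi_i-\operatorname{var}\varphi_j|+4a_0.$$

For such a field, $\operatorname{pr}\{\max_i\varphi_i\ge m(\log N)+z\}\le C(a_0)ze^{-\sqrt2z}$ for $z\ge1$.

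Apply Lemma 1, with $\delta<\beta/(2\beta+2)$, to all $\phi_{h,s,Q}$ for which $h\ge h_*$ and $Q$ is a vertex. Fix $h$, a vertex and a sign, and divide the resulting Gaussian variables by $\sigma(s)$. By (S3), this field satisfies the stated conditions with $N=1+1/h$. Moreover,

$$m(\log N)\le m_n-\log(h/h_*)+C.$$

The tail bounds can therefore be summed over the dyadic bandwidths, the vertices and the signs. Integrating the sum, and using Lemma 1 and $\sigma(s)/\sigma(t)=1+O(n^{-c})$, proves (iv). ∎

### S3. *The prior and its scores*

In §§S3–S5, put $h=n^{-1/(2\beta+2)}$, so that $n^{1/2}h^{\beta+1}=1$, and let $\sigma_0^2=f_0/f_2(0)$. Choose a smooth $\psi\ge0$, supported in $[-1,1]$, with $\sum_j\psi(\cdot-j)=1$. Set $\psi_j(x)=\psi(x/h-j)$ and

$$f_\theta=f_0\Big(1+\varepsilon h^\beta\sum_j\theta_j\psi_j\Big),\qquad F_\theta(t)=\int_0^tf_\theta.$$

The finitely many relevant coefficients $\theta_j$ are independent, with density $\cos^2(\pi v/2)$ on $[-1,1]$. The function $f_0h^\beta\sum_j\theta_j\psi_j$ has bounded $\beta$-Hölder norm. A small fixed $\varepsilon$ therefore places the prior on the set required by Theorem 1.

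For an integer $1\le J\le\log n$, divide $[2,3]$ into $J$ equal blocks, and fix one block $[a,a+1/J]$. All bounds below are uniform in $J$ and $a$. For a constant $\kappa\ge10$, to be chosen in §S5, define

$$u_k=\frac{e^{-k}}{2J},\qquad L=\Big\lfloor\log\frac{u_0}{\kappa h}\Big\rfloor,\qquad\mathcal T=\{a+u_0+iu_L:i=1,\ldots,\lfloor e^L\rfloor\}.$$

Thus $L\asymp\log n$, and the dates in $\mathcal T$ lie in the block. For $t\in\mathcal T$ and $k=1,\ldots,L$, let

$$g_{k,t}=c_{k,t}\sum_j\frac{\psi_j}{t-jh},\qquad\phi_{k,t}(x,y)=g_{k,t}(x)I(x+y\le t).$$

The sum is over those $j$ with $[(j-1)h,(j+1)h]\subset[t-u_{k-1},t-u_k]$, and $c_{k,t}>0$ is chosen so that $\int\phi_{k,t}^2f_0f_2=1$. For each $t$, the functions $\phi_{k,t}$ are orthonormal with respect to $f_0f_2$.

Put $\epsilon_k=h/u_k+u_k^{\beta_1}$ and $k^\circ=\min(k,L+1-k)$. Then $\epsilon_k\le Ce^{-\beta_1k^\circ}$, so $\sum_kk^\circ\epsilon_k\le C$. The sum defining $g_{k,t}$ is at most $C/u_k$. Except within $2h$ of the ends of its interval, it equals $\{1+O(h/u_k)\}/(t-x)$. By (S1), $c_{k,t}$ is bounded and equals $\{1+O(\epsilon_k)\}/\{f_2(0)\sigma_0(t)\}$. Consequently, for $u_k\le u\le u_{k-1}$,

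$$g_{k,t}(t-u)=\frac{1+e_{k,t}(u)}{f_2(0)\sigma_0(t)u},\qquad|e_{k,t}|\le C,\qquad\int_{u_k}^{u_{k-1}}|e_{k,t}(u)|\,\frac{du}u\le C\epsilon_k. \tag{S4}$$

In particular,

$$\int g_{k,t}f_0=\sigma_0(t)\{1+O(\epsilon_k)\}. \tag{S5}$$

None of these constants depends on $\kappa$.

For a standard white noise $W$, let $Z_k(t)=W\{\phi_{k,t}(f_0f_2)^{1/2}\}$ and $S_k(t)=\sum_{j\le k}Z_j(t)$. For each $t$, this is a standard Gaussian random walk.

Take two dates $t<t'=t+d$ in $\mathcal T$, and define $r\in\{1,\ldots,L\}$ by $u_r\le d<u_{r-1}$. For $k>r$, the variable $Z_k(t')$ involves only cohorts after $t'-u_r\ge t$. Hence

$$\{Z_k(t')\}_{k>r}\ \text{ is independent of }\ \big[\{Z_k(t)\}_{k\le L},\ \{Z_k(t')\}_{k\le r}\big]. \tag{S6}$$

By (S1), (S4) and the summability of $\epsilon_k$,

$$\operatorname{cov}\{S_k(t),S_r(t')\}=\int I(u_k\le u\le u_0-d)\,\frac{du}{u+d}+O(1)=\min(k,r)+O(1).$$

The difference $D=S_r(t')-S_r(t)$ therefore satisfies

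$$\operatorname{var}D\le C,\qquad\max_{k\le L}|\operatorname{cov}\{D,S_k(t)\}|\le C. \tag{S7}$$

### S4. *Barrier estimates*

Let $\mu=m(L)/L$, which lies in $[5/4,\sqrt2]$ for large $n$. Define subsets of $\mathbb R^L$ by

$$\mathcal A(y)=\Big\{z:\sum_{j\le k}z_j\le\mu k+y\ \ (k\le L),\ \ \sum_{j\le L}z_j\ge\mu L-y\Big\},$$

$$\mathcal B(y)=\{z:|z_k|\le yk^\circ\ \ (k\le L)\}.$$

**LEMMA 2.** *There is an absolute constant $y_0$ such that*

$$\operatorname{pr}\{Z(t)\in\mathcal A(1)\cap\mathcal B(y_0)\}\ge ce^{-L},\qquad E\Big[\sum_{t\in\mathcal T}I\{Z(t)\in\mathcal A(3)\}\Big]^2\le C.$$

*Proof.* For a standard Gaussian walk $S$, Lemma 2.2 of Aïdékon & Shi (2014) gives, for $y,z\ge0$,

$$\operatorname{pr}\Big(\max_{k\le j}S_k\le y,\ z\le y-S_j\le z+1\Big)\le\frac{C(1+y)(1+z)}{(1+j)^{3/2}}. \tag{S8}$$

Put $\bar S_k=S_k-\mu k$. The law of its first $j$ steps has density $\exp(-\mu S_j-\mu^2j/2)$ relative to that of $S$. From the definition of $\mu$,

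$$e^{-\mu^2j/2}\asymp e^{-j}L^{3j/(2L)}\qquad(0\le j\le2L). \tag{S9}$$

By the reflection principle for Brownian motion, the event $\{\max_{k\le L}S_k\le1,\ S_L\ge0\}$ has probability at least $cL^{-3/2}$. Condition on the $k$th step being $v$, and delete that step. On this event, the remaining walk stays below $1+|v|$ and ends in $[-v,1-v]$. By (S8), the conditional probability is at most $C(1+|v|)^2L^{-3/2}$.

Integrate this bound over $|v|>(y_0-2)k^\circ$ against the normal density, and sum over $k$. For large $y_0$, the result is less than half the probability of the event. The change of measure and (S9) now give the first assertion.

For the second, write $\Gamma_j=e^{-\mu^2j/2}(1+j)^{-3/2}$. For fixed $y>0$ and $z\le y$, the change of measure and (S8) give

$$\operatorname{pr}\Big(z+\max_{0\le k\le j}\bar S_k\le y,\ z+\bar S_j\ge-y\Big)\le C_y\Gamma_j(1+y-z)e^{\mu z}\le C_y'\Gamma_je^z. \tag{S10}$$

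The probability vanishes for $z>y$. In particular, $\operatorname{pr}\{Z(t)\in\mathcal A(3)\}\le Ce^{-L}$, so the diagonal terms of the second moment have a bounded sum.

For $t<t'$, with $r$ and $D$ as in §S3,

$$\begin{aligned}
\operatorname{pr}\{Z(t),Z(t')\in\mathcal A(3)\}
&\le C\Gamma_{L-r}\,E\big[I\{Z(t)\in\mathcal A(3)\}e^{\bar S_r(t)+D}\big]\\
&\le C\Gamma_{L-r}\,E\big[I\{Z(t)\in\mathcal A(y)\}e^{\bar S_r(t)}\big]\\
&\le C\Gamma_{L-r}^2\,E\big[I(\max\nolimits_{k\le r}\bar S_k\le y)e^{2\bar S_r}\big]\\
&\le C\Gamma_{L-r}^2\Gamma_r,
\end{aligned}$$

for a constant $y$. The first inequality uses (S6) and (S10). For the second, tilting by $e^D$ multiplies the expectation by $e^{\operatorname{var}(D)/2}$ and shifts $S_k(t)$ by $\operatorname{cov}\{D,S_k(t)\}$; both are bounded by (S7). The third uses (S10) again. The fourth follows from the change of measure and (S8), since $2-\mu\ge2-\sqrt2$.

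At most $Ce^{2L-r}$ pairs have a given value of $r$. Bernoulli's inequality gives $L^{(L-r)/L}\le L-r+1$. Together with (S9), this bounds the off-diagonal sum by

$$C\sum_{r=1}^L\frac{L^{3-3r/(2L)}}{(L-r+1)^3(r+1)^{3/2}}\le C\sum_{r=1}^L\Big\{\frac L{(L-r+1)(r+1)}\Big\}^{3/2}\le C.\qquad∎$$

### S5. *Proof of Theorem* 1

Fix a forecast, and put $\hat A(t)=\hat R(t)+N(t)$. We first treat $\hat A(t)$ as an estimator of $nF_\theta(t)$.

Let $\mathcal G_a$ be generated by all claims with $X_i\le a$, reported or not, and by the coefficients with $(j-1)h<a$. Steps 1–4 are conditional on $\mathcal G_a$, and all their bounds are uniform in the conditioning. In these steps $\theta$ denotes the remaining coefficients, which retain their product density $\varpi$. Given $\theta$, the claims with $X_i>a$ are Poisson with intensity $nf_\theta f_2$. We write $M_\theta$ for the corresponding centred process.

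*Step* 1: *the scores.* Let $\xi_k(t)=M_\theta(\phi_{k,t})$, and define

$$H_t^\pm=\{\pm\xi(t)\in\mathcal A(2)\cap\mathcal B(y_0+1)\}.$$

These two events are disjoint. Summation by parts shows that $g_{k,t}$ has variation $O(1/u_k)$, so Lemma 1 applies for each fixed $\theta$. Replacing $f_\theta$ by $f_0$ in the Gaussian integrals adds errors with standard deviation $O(h^\beta)$. Under this coupling, it is overwhelmingly likely that $\max_{k,t}|\xi_k(t)-Z_k(t)|\le1/L$. Lemma 2 and the symmetry of $W$ give

$$\operatorname{pr}(H_t^+\mid\theta)\ge ce^{-L},\qquad E\Big\{\sum_{t\in\mathcal T}I(H_t^+\cup H_t^-)\Big\}^2\le C. \tag{S11}$$

These bounds do not involve the forecast.

*Step* 2: *reflection at one date.* Fix $t\in\mathcal T$. Let $\omega$ consist of the claims with $X_i>a$ that are reported by date $t$. Under the conditioning, $\hat A(t)$ is a function of $\omega$, and $\xi=\xi(t)$ is a function of $(\theta,\omega)$.

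Define coefficient vectors $\gamma_k$ by $f_{\theta+\gamma_k}=f_\theta+n^{-1/2}f_0g_{k,t}$. Their nonzero entries are $c_{k,t}h/\{\varepsilon(t-jh)\}$. They involve disjoint sets of unconditioned coefficients, and their Euclidean norms satisfy

$$\|\gamma_k\|^2\le Ch/u_k\le C\kappa^{-1}e^{-(L-k)}, \tag{S12}$$

with $C$ independent of $\kappa$.

By orthonormality, adding $z\gamma_k$ to $\theta$ subtracts $z$ from $\xi_k$ and leaves the other scores unchanged. For fixed $\omega$, the map

$$\theta\mapsto\theta^*=\theta+2\sum_k\xi_k\gamma_k$$

therefore changes $\xi$ to $-\xi$. It is an affine involution, so it preserves Lebesgue measure, and it exchanges $H_t^+$ and $H_t^-$. On $H_t^+$, (S5) and $\sum k^\circ\epsilon_k\le C$ give

$$n^{1/2}\{F_{\theta^*}(t)-F_\theta(t)\}=2\sum_k\xi_k\int g_{k,t}f_0\ge2\sigma_0(t)\{m(L)-C_1\}$$

for a constant $C_1$. The value of $\hat A(t)$ is the same at $(\theta,\omega)$ and $(\theta^*,\omega)$. At least one of these two points therefore belongs to

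$$E_t=\big[\,|\hat A(t)-nF_\theta(t)|\ge n^{1/2}\sigma_0(t)\{m(L)-C_1\}\big].$$

Let $P(\theta,\omega)$ be the joint density, relative to Lebesgue measure and the law of $\omega$ at $\theta=0$. Set it to zero outside the support of the prior. A change of variables on $H_t^-$ yields

$$\operatorname{pr}\{E_t\cap(H_t^+\cup H_t^-)\}\ge E\Big[I(H_t^+)\min\Big\{1,\frac{P(\theta^*,\omega)}{P(\theta,\omega)}\Big\}\Big]. \tag{S13}$$

*Step* 3: *the density ratio.* We first bound the ratio of prior densities. Put

$$r_k(z)=\frac{\varpi(\theta+z\gamma_k)}{\varpi(\theta)},\qquad z_k=2(y_0+1)(L+1-k).$$

The prior is log-concave, so $r_k(z)\ge\min\{r_k(z_k),r_k(-z_k)\}$ for $|z|\le z_k$. On $H_t^+$ it follows that

$$\frac{\varpi(\theta^*)}{\varpi(\theta)}=\prod_kr_k(2\xi_k)\ge1-U(\theta),\qquad U(\theta)=\sum_k\sum_\pm\{1-r_k(\pm z_k)\}_+.$$

The expectation of each summand is the total variation distance between $\varpi$ and its shift by $\pm z_k\gamma_k$. The square root of the coordinate density has a square-integrable weak derivative on $\mathbb R$. Subadditivity of squared Hellinger distances therefore bounds this total variation distance by $Cz_k\|\gamma_k\|$. By (S12), $EU\le C\kappa^{-1/2}$. We now fix $\kappa$ so large that $EU\le1/4$. Then $\operatorname{pr}(U\le1/2)\ge1/2$.

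Next we bound the likelihood ratio on $H_t^+\cap\{U\le1/2\}$. Both parameters then lie in the support of the prior. With $\varrho=f_0/f_\theta=1+O(h^\beta)$, we have

$$v=f_{\theta^*}/f_\theta-1=2n^{-1/2}\varrho\sum_k\xi_kg_{k,t},\qquad\|v\|_\infty=O(h^\beta).$$

The Poisson loglikelihood ratio is $\sum_\omega\log\{1+v(X_i)\}-n\int v(x)f_\theta(x)F_2(t-x)\,dx$. Expanding the logarithm and using the disjoint supports shows that it is at least

$$2\sum_k\xi_kM_\theta(\varrho\phi_{k,t})-2(1+Ch^\beta)\sum_k\xi_k^2\,n^{-1}\sum_i\phi_{k,t}^2(X_i,Y_i).$$

Since $n^{-1/2}\|\phi_{k,t}\|_\infty\le Ch^\beta$, inequality (S2) shows that, given $\theta$, it is overwhelmingly likely that

$$|M_\theta(\varrho\phi_{k,t})-\xi_k|+\Big|n^{-1}\sum_i\phi_{k,t}^2(X_i,Y_i)-1\Big|\le h^{\beta/2}\qquad(k\le L).$$

The leading terms then cancel. As $\sum\xi_k^2\le CL^3$ on $H_t^+$, the loglikelihood ratio is at least $-CL^3h^{\beta/2}\ge-\log2$.

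The variable $U$ depends only on $\theta$, and the first bound in (S11) holds for every $\theta$. Hence (S13) gives

$$\operatorname{pr}\{E_t\cap(H_t^+\cup H_t^-)\}\ge ce^{-L}. \tag{S14}$$

*Step* 4: *one block.* Let $\mathcal N=\sum_{t\in\mathcal T}I\{E_t\cap(H_t^+\cup H_t^-)\}$. By (S14), $E\mathcal N\ge c$. Dropping the events $E_t$ and using (S11) gives $E\mathcal N^2\le C$. By the Cauchy–Schwarz inequality, there is a constant $c_0\in(0,1)$ such that

$$\operatorname{pr}\Big(\bigcup_{t\in\mathcal T}E_t\ \Big|\ \mathcal G_a\Big)\ge c_0. \tag{S15}$$

*Step* 5: *all blocks.* Let $\Lambda_0$ be the maximum of $|\hat A(t)-nF_\theta(t)|/\{n^{1/2}\sigma_0(t)\}$ over the finitely many dates used for any $J$ and any block. For fixed $J$, the events $E_t$ from earlier blocks are $\mathcal G_a$-measurable. Also, $m(L)-C_1\ge m_n-\sqrt2\log J-C_2$ for a constant $C_2$. Iterating (S15) gives

$$\operatorname{pr}(\Lambda_0<m_n-\sqrt2\log J-C_2)\le(1-c_0)^J\qquad(1\le J\le\log n).$$

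The prior does not depend on $J$. Integrating this tail bound, and using $\Lambda_0\ge0$, we obtain

$$E(m_n-\Lambda_0)_+\le C_2+\sqrt2\sum_{J\ge1}J^{-1}(1-c_0)^J+m_n(1-c_0)^{\lfloor\log n\rfloor}\le C.$$

Finally, let $A(t)=\#\{i:X_i\le t\}$, so that $\hat R-R=\hat A-A$. Since $\sigma/\sigma_0=1+O(h^\beta)$,

$$\Lambda(\hat R)\ge(1-Ch^\beta)\Lambda_0-Cn^{-1/2}\sup_t|A(t)-nF_\theta(t)|.$$

The last term has bounded expectation by Doob's inequality, and $h^\beta m_n\to0$. This proves the theorem. ∎

### S6. *Proof of Theorem* 2

Let $\tau_h=\inf\{t\in[2,3]:|b_h(t)|>2\}$, with $\inf\emptyset=\infty$. These dates are deterministic. We first show that the following statements hold together on an event $\Omega$ with $\operatorname{pr}(\Omega^c)\le C(\log n)^{-2}$.

(a) $\rho\le(\log n)^{1/2}$ and $\sup_t|\hat\sigma(t)/\sigma(t)-1|\le1/\log n$.

(b) For all $h$ and $t$, $|b_h(t)|\le1/2$ implies $|T_h(t)|\le1$, and $|b_h(t)|>2$ implies $|T_h(t)|>1$.

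(c) $|V_h(t)|\le(\log n)^{3/4}$ whenever $h,2h\in\mathcal H$ and $\tau_{2h}\le t\le\tau_{2h}+d_{2h}$.

(d) The bandwidth $h_*$ is admissible at every date.

The first part of (a) follows from Proposition 1(iii). For the second, the count in $\hat\sigma^2(t)$ has mean $nF_2(\eta)^2\sigma^2(t)\{1+O(\eta^{\beta_1})\}$, which is of order $n^{1/2}$. Bracket its cohort interval between intervals with endpoints in $n^{-1}\mathbb Z$. Applying (S2) to these counts, to $G(\eta)$ and to $G(1)$ shows that the second part is overwhelmingly likely.

For (b), first replace $\hat F_2$ by $F_2$ in $T_h(t)$. The resulting statistic has mean $b_h(t)$. Its variance is at most $Ch/d_h=C(\log n)^{-2}$, and each claim contributes at most $C/(n^{1/2}d_h)\le C(\log n)^{-3}$.

Apply (S2) to the polynomial part of $K_\alpha$ at each vertex. The centred indicator part is a martingale in $\alpha$, so the same exponential bound holds for its supremum by Doob's inequality. A union bound over $h$ and $s$ makes it overwhelmingly likely that all deviations from $b_h(t)$ are at most $1/8$. It is also overwhelmingly likely that $|F_2(d_h)/\hat F_2(d_h)-1|\le1/8$ for all $h$. These two bounds imply (b).

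Statement (c) involves $O(\log n)$ bandwidths, with $O\{(\log n)^2\}$ grid points for each. By (S2) and (S3), applied at the vertices, it fails with probability at most $C(\log n)^3\exp\{-c(\log n)^{1/2}\}$.

For (d), statement (b) shows that no $h'\le h_*$ is ever rejected. It remains to check (4). For $h'<h_*$, the grids are nested. Hence $V_{h_*}(t)-V_{h'}(t)$ is a convex combination of variables $M(\phi_{h_*,s,Q}-\phi_{h',s',Q'})$ with $|s-s'|\le h_*$ and vertices $Q,Q'$. Only $O(1/h')$ such variables occur as $t$ varies. By (S3) and the range of $\mathcal H$, each has variance

$$\sigma^2(s')\log(h_*/h')+O(1)\le\sigma^2(s')\frac{\bar\beta}{\bar\beta+1}\log(1/h')+O(1).$$

Each claim contributes at most $C/(n^{1/2}h')\le C/\log n$.

Choose $0<\lambda'<\lambda$ with $\lambda'^2>2\bar\beta/(\bar\beta+1)$. By (S2), each variable exceeds $\lambda'\sigma(s')\log(1/h')$ in absolute value with probability at most $Ch'^{\,1+c}$. A union bound over these variables and over $h'$ has total probability $O(n^{-c})$. The biases and remainders contribute at most $1+2\rho$, so (a) gives (4). This establishes (d).

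Now work on $\Omega$, fix $t$, and write $\hat h=\hat h(t)$. By (d), $\hat h\ge h_*$. If $|b_{\hat h}(t)|\le2$, then (3) bounds the standardised error at $t$ by $\zeta+C(1+\rho)$.

Otherwise, let $2h$ be the smallest member of $\mathcal H$ with $|b_{2h}(t)|>2$. Then $h_*\le h<2h\le\hat h$, $|b_h(t)|\le2$ and $t\ge\tau_{2h}$. Since $\hat h$ is admissible, $2h$ has not been rejected, so (b) forces $t\le\tau_{2h}+d_{2h}$. Thus (c) applies to $V_h(t)$. Comparing $\hat h$ with $h$ through (4), and using (a), we find

$$\frac{|\hat R_{\rm BT}(t)-R(t)|}{n^{1/2}\sigma(t)}\le\lambda\log(1/h_*)+O\{(\log n)^{3/4}\}\le m_n.$$

The last inequality holds because $\lambda<\sqrt2$. Combining the two cases, on $\Omega$ we have

$$\{\Lambda(\hat R_{\rm BT})-m_n\}_+\le(\zeta-m_n)_++C(1+\rho).$$

The right-hand side has bounded expectation by Proposition 1.

It remains to control $\Omega^c$. Put $h_0=\min\mathcal H$. On every outcome, either $\hat h(t)=h_0$ or (4) compares $\hat h(t)$ with $h_0$. Therefore

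$$\Lambda(\hat R_{\rm BT})\le C\Big\{\sup_t\hat\sigma(t)\log n+\sup_t|V_{h_0}(t)|+\rho+1\Big\}.$$

The bounds on $N_u$ and $\Delta_u$ in §S2, with $u\asymp\eta$, show that $\sup_t\hat\sigma(t)$ is bounded in $L^2$. By (S2), (S3) and a union bound, $\sup_t|V_{h_0}(t)|$ is $O(\log n)$ in $L^2$. The Cauchy–Schwarz inequality now gives

$$E\{\Lambda(\hat R_{\rm BT})I(\Omega^c)\}\le C(\log n)\operatorname{pr}(\Omega^c)^{1/2}\le C.\qquad∎$$
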